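# The number of pairs in fully efficient paired comparison designs with interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many paired comparisons are needed to attain the information of the $D$-optimal approximate design. Alternatives are full profiles of $K$ attributes with $v\ge3$ levels, and the model has $p$ parameters, covering all interactions of up to $t\ge2$ attributes. When the optimum uses a single comparison depth, a divisibility condition on the number of pairs is necessary. We prove that it is sufficient above $Cp^2\log^Cp$ pairs, where $C$ depends only on $t$. For fixed $K>t$ and all large $v$ this determines every possible size. If also $K\ge2t-1$, the least size has order $v^{3t-1}$, although $p$ has order $v^t$.

## 1 Introduction

A respondent in a paired comparison experiment sees two alternatives and reports either which one is better (Bradley and Terry, 1952) or by how much (Scheffé, 1952). When the alternatives are described by attributes, optimal designs are specified through the comparison depth, the number of attributes in which the two alternatives differ. Optimal depths have been found for interactions of two attributes (van Berkum, 1987; Graßhoff et al., 2003), three attributes (Nyarko and Schwabe, 2019; Nyarko, 2019a) and four attributes (Nyarko, 2019b).

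These designs use every pair of the optimal depths. Nyarko (2019b) therefore offers them as benchmarks from which equally good designs of manageable size might be built. Such reductions are known for main effects (Graßhoff et al., 2004) and for two-attribute interactions of binary attributes (Street and Burgess, 2004). Exact designs with interactions are also considered by Nyarko and Doku-Amponsah (2022). To our knowledge, the possible sizes have not been determined for multi-level attributes with interactions.

We treat this question for full profiles, interactions of any order and optima on a single depth. First, the information matrix turns out to force strong divisibility conditions, and sometimes the whole design. For ten three-level attributes in the model of Nyarko (2019b), there are 4,520 parameters, but attaining the benchmark takes at least 1,224,720 pairs. Second, for $v\ge3$ divisibility is the only obstruction above a nearly quadratic threshold, uniformly in the numbers of attributes and levels. Together these results give the exact minimum when the number of levels is large.

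The closest general existence result is that of Kuperberg, Lovett and Peled (2017, Theorem 2.4). It avoids repetitions, which we allow, but requires a size beyond the sixth power of the number of constraints. That is far above the minimum found here. Our proof draws on signed designs (Graver and Jurkat, 1973; Wilson, 1973), absorption (Keevash, 2014; Glock et al., 2023), $L^1$ sampling (Talagrand, 1990; Cohen and Peng, 2015) and the rounding theorem of Beck and Fiala (1981).

Section 2 fixes the design problem and Section 3 the model. Section 4 states the results, and the Appendix contains the proofs.

## 2 General setting

Alternatives are elements of $\mathcal I=\{1,\dots,v\}^K$. Comparing a pair $(x,y)\in\mathcal X=\mathcal I\times\mathcal I$ yields
$$Y_n(x,y)=(\mathbf f(x)-\mathbf f(y))^\top\boldsymbol\beta+\varepsilon_n,$$
with uncorrelated, centred errors of equal variance. For real weights $w$ on $\mathcal X$ and a function $P$, write $w(P)=\sum w(x,y)P(x,y)$. The information matrix is
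$$\mathbf M(w)=\sum_{x,y}w(x,y)(\mathbf f(x)-\mathbf f(y))(\mathbf f(x)-\mathbf f(y))^\top .$$
It depends only on the symmetrization $\tilde w(x,y)=\frac12(w(x,y)+w(y,x))$.

An approximate design is a probability measure on $\mathcal X$. It is $D$-optimal if it maximizes $\det\mathbf M$, and all $D$-optimal designs have the same information matrix. An exact design of size $N$ has nonnegative integer weights $w$ with sum $N$. We call it *fully efficient* if $w/N$ is $D$-optimal among approximate designs.

## 3 Model with interactions of any order

Fix $2\le t\le K$. The vector $\mathbf f$ consists of the effects-coded main effects and interactions of up to $t$ attributes, so $t=4$ is the third-order interactions model. Its dimension is
$$p=\sum_{q=1}^tp_q,\qquad p_q=\binom Kq(v-1)^q .$$
Let $\mathcal F_q$ be the span of the functions on $\mathcal I$ that depend on at most $q$ attributes. The constant and the components of $\mathbf f$ form a basis of $\mathcal F_t$.

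For $1\le d\le K$, let $\mathcal X_d$ be the set of the $N_d=\binom Kdv^K(v-1)^d$ ordered pairs of depth $d$, and let $\bar\xi_d$ be the uniform design on it. A *realization* of $\bar\xi_d$ is an exact design $w$ of some size $N$ with $\mathbf M(w)=N\mathbf M(\bar\xi_d)$. If $\bar\xi_d$ is $D$-optimal, its realizations are precisely the fully efficient designs.

A *signed realization* satisfies the same equation with arbitrary integer weights on $\mathcal X_d$ of sum $N$. The sizes of signed realizations are the multiples of a positive integer $N^\circ$, the *divisibility constant*.

A *cylinder* is an event $\{x_A=a,\ y_B=b\}$, where $A$ and $B$ are sets of at most $t$ attributes. A *conflict* is an attribute in $A\cap B$ at which $a$ and $b$ differ. Write $(n)_j=n(n-1)\cdots(n-j+1)$. If $|A\cap B|=j$ and there are $i$ conflicts, the cylinder has $\bar\xi_d$-probability
$$\frac{(d)_i\,(K-d)_{j-i}}{(K)_j\;v^{|A\cup B|}\,(v-1)^i}. \tag{1}$$
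Let $\pi_{ij}$ be this number for the largest possible union, $|A\cup B|=\min(K,2t-j)$. Define $L$ as the least common denominator of
$$v^{-\min(K,2t-2)}\qquad\text{and}\qquad\pi_{ij},\quad1\le i\le j\le t. \tag{2}$$

## 4 Optimal designs

We first identify the moments that the information matrix determines. Put
$$\mathcal V=\operatorname{span}\{F(x)G(y):F,G\in\mathcal F_t\},\qquad\mathcal W=\{P\in\mathcal V:P(x,x)\in\mathcal F_{2t-2}\}.$$

**Lemma 1.** *Real weights $w$ on $\mathcal X_d$ satisfy $\mathbf M(w)=N\mathbf M(\bar\xi_d)$ if and only if $\tilde w(P)=N\bar\xi_d(P)$ for all $P\in\mathcal W$.*

**Theorem 1.** *Let $v\ge2$, and let $\xi$ be an approximate design with $\mathbf M(\xi)=\mathbf M(\bar\xi_d)$.*

*(a) The design $\xi$ is supported on $\mathcal X_d$ and uses at least $\frac12v^{\min(K,2t-1)}(v-1)$ different pairs.*

*(b) For every realization of size $N$, $L$ divides $2N$, and the $2N$ alternatives form an orthogonal array of strength $\min(K,2t-2)$.*

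*(c) If $K+d\le2t$, then $\tilde\xi=\bar\xi_d$, and the sizes of realizations are the positive multiples of $N^\circ=N_d/2$. For $v\ge4$ this uniqueness fails whenever $K+d>2t$.*

In Table 2 of Nyarko (2019b), 35 of the 36 optimal designs with $v\ge3$ use a single depth. Table 1 shows what Theorem 1 implies for some of them. With five attributes, no pair can be omitted.

**Table 1.** Lower bounds on the size of a fully efficient design for $t=4$.

| $v$ | $K$ | optimal $d$ | $p$ | lower bound $L/2$ | all pairs, $N_d/2$ |
|---|---|---|---:|---:|---:|
| 3 | 5 | 2 | 210 | 4,860 | 4,860 |
| 3 | 7 | 3 | 938 | 102,060 | 306,180 |
| 3 | 8 | 3 | 1,696 | 163,296 | 1,469,664 |
| 3 | 9 | 4 | 2,850 | 2,204,496 | 19,840,464 |
| 3 | 10 | 4 | 4,520 | 1,224,720 | 99,202,320 |
| 4 | 5 | 2 | 780 | 46,080 | 46,080 |
| 4 | 10 | 5 | 20,685 | 27,869,184 | 32,105,299,968 |

The explicit number $L$ gives the divisibility constant up to a bounded factor.

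**Theorem 2.** *Let $v\ge3$. Then $L$ divides $2N^\circ$, and $N^\circ$ divides $c_tL$ for a positive integer $c_t$ depending only on $t$. If $d\ge2t$, then $N^\circ\in\{L/2,L\}$.*

The next theorem is the main result.

**Theorem 3.** *For every $t\ge2$ there is a constant $C$ with the following property. For all $K\ge t$, $v\ge3$, $1\le d\le K$ and $N\ge Cp^2\log^Cp$, the design $\bar\xi_d$ has a realization of size $N$ if and only if $N^\circ$ divides $N$.*

To apply it, we record two situations in which one depth is optimal.

**Lemma 2.** *(a) For fixed $K>t\ge2$ and all large $v$, the design $\bar\xi_{K-t+1}$ is $D$-optimal.*

*(b) For fixed $v\ge3$, $t\ge3$ and all large $K$, some $\bar\xi_d$ is $D$-optimal.*

**Corollary 1.** *Fix $K>t\ge2$ and put $d=K-t+1$. For all large $v$, the sizes of fully efficient designs are exactly the positive multiples of $N^\circ$, and*
$$N^\circ\asymp v^{\min(2K-t+1,\;3t-1)}.$$
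*If $K\ge3t-1$, the least size is $L/2$ or $L$.*

For third-order interactions the minimum thus has order $v^7$ for $K=5$, $v^9$ for $K=6$ and $v^{11}$ for every fixed $K\ge7$.

**Corollary 2.** *Fix $v\ge3$ and $t\ge3$. For all large $K$ there is a fully efficient design with at most $Cp^2\log^Cp$ pairs, where $C$ depends only on $t$.*

**Remark 1.** The existence result also supplies partial profile designs of profile strength $S\ge t$. Place a realization for $S$ attributes on each block of a $t$-$(K,S,\lambda)$ design. The information matrix is block diagonal, and all sets of $q\le t$ attributes are shown equally often. The result therefore realizes the uniform partial profile design of depth $d$. Our lower bounds concern full profiles only.

**Remark 2.** Theorem 3 is an existence statement, and we have not computed its constant. For fixed $v$ and growing $K$, the order of the minimum remains open between $p$ and the bound of Corollary 2. The lower bounds do not exclude much smaller designs of efficiency slightly below one.

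## APPENDIX

Write $\mu=\bar\xi_d$, $h=K-d$ and $\|P\|=\mu(|P|)$. The letter $C$ and the word "bounded" refer to constants depending only on $t$, and $\Lambda$ denotes a quantity $C\log^Cp$. Their values may change from line to line. Note that $(Kv)^t\le Cp$.

**Proof of Lemma 1.** Suppose $\mathbf M(w)=N\mathbf M(\mu)$ and put $\rho=\tilde w-N\mu$. For $F,G\in\mathcal F_t$, symmetry of $\rho$ gives
$$0=\rho\big((F(x)-F(y))(G(x)-G(y))\big)=2\rho(F(x)G(x))-2\rho(F(x)G(y)).$$
Hence
$$\rho(P(x,y))=\rho(P(x,x))\qquad(P\in\mathcal V).\tag{3}$$
This step does not use the support of $w$.

Let $D(x,y)$ be the depth. For $F,G\in\mathcal F_{t-1}$, the function $(D-d)F(x)G(y)$ belongs to $\mathcal V$ and vanishes on $\mathcal X_d$. By (3), $d\,\rho(F(x)G(x))=0$. These products span $\mathcal F_{2t-2}$, so (3) shows that $\rho$ vanishes on $\mathcal W$.

Conversely, the entries of $(\mathbf f(x)-\mathbf f(y))(\mathbf f(x)-\mathbf f(y))^\top$ are symmetric elements of $\mathcal W$. ∎

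**Proof of Theorem 1.** (a) Both $D$ and $D^2$ lie in $\mathcal V$ and vanish for $x=y$. By (3), $\xi((D-d)^2)=0$.

The indicator of a cylinder with a conflict lies in $\mathcal W$, so $\tilde\xi$ gives it the probability (1). Fix $A,B$ with $|A\cap B|=1$ and $|A\cup B|=\min(K,2t-1)$. They define $v^{|A\cup B|}(v-1)$ disjoint cylinders with a conflict, each of positive probability. This gives the bound.

(b) Apply Lemma 1 to the cylinders with a conflict and to the events fixing $\min(K,2t-2)$ coordinates of $x$. Since $2\tilde w$ is integral, both claims follow. The divisibility holds equally for signed realizations.

(c) If $K+d\le2t$, every set of $d$ attributes equals $A\cap B$ for some $A,B$ of size at most $t$ that cover all attributes. Thus every point of $\mathcal X_d$ is the only point of $\mathcal X_d$ in some cylinder with a conflict. Hence $\tilde w=N\mu$, also for signed $w$. Taking each unordered pair once attains the size $N_d/2$.

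For $v\ge4$, put
$$\delta_{12}+\delta_{21}+\delta_{34}+\delta_{43}-\delta_{13}-\delta_{31}-\delta_{24}-\delta_{42}$$
on each of $d$ attributes and $\delta_{11}-\delta_{22}$ on each of the others. The product measure is symmetric and nonzero. It annihilates every cylinder with $|A|+|B|<K+d$. If $K+d>2t$, a small multiple can therefore be added to $\mu$ without changing $\mathbf M$. ∎

### Preparations for Theorems 2 and 3

Assume $v\ge3$. Regard a pair as a word $\omega$ with letters $(x_k,y_k)$. A letter is a *tie* if $x_k=y_k$, and $z_k$ is the indicator of this event. Put $z_U=\prod_{k\in U}z_k$. A function has *degree* at most $q$ if it is a sum of functions of at most $q$ letters.

Give a function of $x_k$ the cost $(1,0)$, a function of $y_k$ the cost $(0,1)$, and a function of both the cost $(1,1)$. Then $\mathcal V$ is spanned by the products over distinct attributes with total cost at most $(t,t)$. Let $\mathcal V_q$ be spanned by those with at most $q$ factors, and put $\mathcal W_q=\mathcal W\cap\mathcal V_q$. Thus $\mathcal W_q=\mathcal V_q$ for $q\le2t-2$. Below, $1\le q\le\min(K,2t)$.

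We use standard facts on two-row Specht modules (James, 1978). Fix a set $T$ of attributes and number its complement $1,2,\dots$. In the variables $z_k$, $k\notin T$, define:

- $\mathcal R_s$, the span of the $z_U$ with $|U|=s$;
- $\mathcal R'_s$, the span of the $z_{U'}\sum_{k\notin T\cup U'}z_k$ with $|U'|=s-1$;
- $\mathcal H_s$, the span of the products $\prod_{i=1}^s(z_{u_i}-z_{u_i'})$ with $2s$ distinct indices.

Then $\mathcal R_s=\mathcal H_s\oplus\mathcal R_s'$, and $\mathcal H_s$ is zero or irreducible under permutations of the variables. Call $U=\{u_1<\dots<u_s\}$ *standard* if $u_i\ge2i$ for all $i$. By the standard basis theorem, the $z_U$ with $U$ standard span $\mathcal R_s$ modulo $\mathcal R'_s$.

On $\mathcal X_d$ we have $\sum_kz_k=h$, and so
$$z_{U'}\sum_{k\notin T\cup U'}z_k=z_{U'}\Big(h-s+1-\sum_{k\in T}z_k\Big).$$
Consequently, if $\psi_T$ is a product over $T$, $|T|+s=q$, and $\psi_Tz_U$ has cost at most $(t,t)$ for $|U|=s$, then
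$$\psi_T\mathcal R_s'\subset\mathcal V_{q-1}\quad\text{on }\mathcal X_d.\tag{4}$$

An *elementary permutation* transposes two attributes or permutes the levels of one attribute, in both alternatives at once. These generate a group $\Gamma$ that is transitive on $\mathcal X_d$ and preserves $\mathcal V_q$ and $\mathcal W_q$. A *$q$-trade of width $r$* is
$$\tau=(1-g_1)\cdots(1-g_q)\delta_\omega,\qquad\omega\in\mathcal X_d,$$
where $g_i$ is a product of at most $r$ elementary permutations inside a set $B_i$ of attributes, and the $B_i$ are disjoint. It annihilates all functions of degree less than $q$. When a measure is written as a sum of terms $\pm\delta_\omega$, we call these points, with multiplicity, its *corners*.

**Lemma A1.** *There is a $\Gamma$-invariant law on $q$-trades of width $2K$ such that every $P\in\mathcal W_q$ has a $Q\in\mathcal W_{q-1}$ with $\|P-Q\|\le C\,\mathbb E|\tau(P)|$.*

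*Proof.* Colour the attributes independently and uniformly with $q$ colours. Let $g_i$ be uniform in the group generated by the elementary permutations inside colour $i$, and let $\omega$ have law $\mu$. Let $\Pi_i$ average over that group, and put $\mathcal A=\mathbb E\prod_i(1-\Pi_i)$. Then
$$\|\mathcal AP\|\le\mathbb E|\tau(P)|\le2^q\|P\|.$$

Call a function of one letter centred if it sums to zero both over ties and over non-ties. Every function of a letter is a combination of $1$, $z$ and a centred function. For a function of $x_k$ alone or $y_k$ alone, $z$ is not needed. By (4), $\mathcal V_q$ is therefore spanned on $\mathcal X_d$, modulo $\mathcal V_{q-1}$, by functions $\psi_TH$ with centred factors on $T$, $H\in\mathcal H_s$ and $|T|+s=q$.

If colour $i$ occurs in $T$, then $\Pi_i$ annihilates $\psi_T$ times any function of $z$. Hence
$$\mathcal A(\psi_TH)=\psi_T\;\mathbb E\prod_{i\text{ not a colour of }T}(1-\Pi_i)H .$$
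The operator acting on $H$ is an average of orthogonal projections and commutes with permutations of the variables. So it is a scalar $\kappa_s$ on $\mathcal H_s$.

Take $H=\prod(z_{u_i}-z_{u'_i})$. With probability at least $q^{-2q}$, the set $T$ receives the colours $1,\dots,|T|$, and both $u_i,u_i'$ receive colour $|T|+i$ for every $i$. The projection then fixes $H$. Thus $\kappa_s\ge q^{-2q}$.

Put $Q=\prod_s(1-\mathcal A/\kappa_s)P$, over the values of $s$ that occur. On $\mathcal X_d$ it lies in $\mathcal V_{q-1}$, which equals $\mathcal W_{q-1}$ if $q<2t$. If $q=2t$, only $s=0$ occurs and (4) was not used. Then $Q\in\mathcal V_{q-1}\cap\mathcal W$ on all of $\mathcal X$.

Finally, $P-Q$ is a polynomial in $\mathcal A$, of bounded degree and coefficients, applied to $\mathcal AP$. This gives the inequality. ∎

The next lemma solves the degree-$q$ equations in integers, using measures that are evenly spread over $\mathcal X_d$.

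**Lemma A2.** *There are a positive integer $c$ depending only on $t$, a set $\mathcal G_q\subset\mathcal W_q$, and a family of independent random integer measures $\beta$ on $\mathcal X_d$ with boundedly many corners, called basic trades, with the following properties.*

1. *On $\mathcal X_d$, the set $\mathcal G_q$ spans $\mathcal W_q$ modulo $\mathcal W_{q-1}$. Each $P\in\mathcal G_q$ is an integer combination of cylinder indicators, and $P(x,x)$ depends on at most $2t-2$ attributes.*
2. *Every $q$-trade $\tau$ of width $1$ satisfies $\sum_{P\in\mathcal G_q}|\tau(P)|\le\Lambda$.*
3. *The basic trades annihilate $\mathcal W_{q-1}$. For each outcome there is an integer matrix $\mathbf R$, with columns of $\ell^1$ norm at most $\Lambda$, such that for every $e\in\mathbb R^{\mathcal G_q}$ the combination of basic trades with coefficients $\mathbf Re$ takes the values $ce$ on $\mathcal G_q$.*
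4. *Pointwise, $\sum_\beta\mathbb E|\beta|\le Cp^2\mu$.*

*If $d\ge2t$, one may take $c=1$.*

*Proof. Step 1: one letter.* Make the levels a binary tree in which $a\ge2$ has parent $a'=\lfloor a/2\rfloor$. Put $\epsilon_a=\delta_a-\delta_{a'}$, and let $\chi_a$ indicate the subtree rooted at $a$. Then $\epsilon_a(\chi_b)$ is $1$ for $a=b$ and $0$ otherwise. At any level, at most $\log_2v$ of the $\chi_a$ are nonzero.

Each *square* $\epsilon_a\otimes\epsilon_b$ has zero margins. For each non-leaf $\ell$, select a square formed by two different edges at $\ell$. Its restriction to the ties is $\pm\delta_{\ell\ell}$. For each leaf $\ell$, select $\epsilon_\ell\otimes\epsilon_\ell$, whose restriction is $\delta_{\ell\ell}+\delta_{\ell'\ell'}$.

From each unselected square, subtract a bounded integer combination of nearby selected squares to remove its part on the ties. Call the result $\gamma_{ab}$. It has zero margins and bounded total variation, and each letter is in the support of boundedly many $\gamma_{ab}$.

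Pair *moves* with *tests* as follows, where $\ell\notin\{a,a'\}$.

| type | label | move | test |
|---|---|---|---|
| 0 | $a$ | $\delta_{aa}-\delta_{a'a'}$ | $z\chi_a(x)$ |
| 1 | $a$ | $\epsilon_a\otimes\delta_\ell$ | $(1-z)\chi_a(x)$ |
| 2 | $a$ | $\delta_\ell\otimes\epsilon_a$ | $(1-z)\chi_a(y)$ |
| 3 | $(a,b)$ unselected | $\gamma_{ab}$ | $(1-z)\chi_a(x)\chi_b(y)$ |

Each move annihilates $1$ and $z$ and has value $1$ on its own test. It vanishes on all other tests, except that moves of types 1 and 2 may be nonzero on tests of type 3. There are $3(v-1)+(v-1)^2-v=v^2-2$ tests. With $1$ and $z$ they therefore form a basis of the functions of one letter.

*Step 2: basic trades.* A *monomial* is a product $\phi_Tz_U$, with one test for each attribute of $T$ and with $U$ standard in the complement of $T$. We require $|T|+s=q$ and $|T|+g+2s\le2t$, where $s=|U|$ and $g$ counts the tests of type 3.

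Let $n_0$ count the tests of type 0, and put $n_1=|T|-n_0$. The monomial is *proper* if $n_0+s\le h$ and $n_1+s\le d$. If the first inequality fails, it vanishes on $\mathcal X_d$. If the second fails, $\phi_T\prod_{k\in U}(1-z_k)$ vanishes there. So an improper monomial has degree less than $q$ on $\mathcal X_d$.

For a proper monomial, let $u_i'$ be the $i$th smallest position of the complement of $T$ that is not in $U$. Then $u_i'\le2i-1$. Its basic trade is the tensor product of:

- the corresponding moves on $T$, with each $\ell$ chosen uniformly;
- a swap $\delta_\alpha\otimes\delta_{\alpha'}-\delta_{\alpha'}\otimes\delta_\alpha$ on each $(u_i,u_i')$, with $\alpha$ a uniform tie and $\alpha'$ a uniform non-tie;
- a point mass at a uniform word with $h-n_0-s$ ties on the remaining attributes.

All choices are independent. There are $q$ factors of mass zero, so the trade annihilates functions of degree less than $q$. It has value $1$ on its own monomial.

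Suppose it is nonzero on another monomial. That monomial must have tests on all of $T$ and use exactly one attribute of each swap. It then has a lexicographically smaller value of
$$\Big(s,\ \sum_i\min(u_i,2s),\ -g\Big).$$
Indeed, if $s$ is unchanged, then either some $u_i$ is replaced by $u_i'$, or some test is replaced by one of type 3.

This triple takes boundedly many values. So the matrix of values, with rows indexed by proper monomials and columns by basic trades, is $\mathbf I+\mathbf B$ with $\mathbf B$ nilpotent of bounded index. At any letter only $O(\log^2v)$ tests are nonzero, so the columns have $\ell^1$ norm at most $\Lambda$. The same then holds for the integer matrix $(\mathbf I+\mathbf B)^{-1}$.

A $q$-trade of width $1$ can be nonzero only on monomials within the at most $2q$ attributes that it moves. Its vector of values on the monomials thus also has $\ell^1$ norm at most $\Lambda$.

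*Step 3: the set $\mathcal G_q$.* The function $\chi_a(x)$ is the sum of the tests of types 0 and 1 with label $a$, and $\chi_a(y)$ is the sum of those of types 0 and 2. Hence $\mathcal V$ has a basis of products of cost at most $(t,t)$ whose factors are $\chi_a(x)$, $\chi_a(y)$, tests of types 0 and 3, and $z$. The *site* of a product or monomial consists of the set $U$ of its $z$-factors, the set $T$ of its other factors, and the labels on $T$.

For $x=y$, a product vanishes if it has a factor of type 3. Otherwise it becomes $\prod_{k\in T}\chi_{a_k}(x_k)$. These functions are linearly independent, and those with $|T|\le2t-2$ span $\mathcal F_{2t-2}$.

Call a site *constrained* if $|T|\ge2t-1$ and it has no label of type 3. This forces $U=\emptyset$. Thus $\mathcal W_q$ is spanned modulo $\mathcal W_{q-1}$ by the following *generators* with $q$ factors: products at unconstrained sites, and differences of two products at one constrained site. On $\mathcal X_d$ we may take $U$ standard, by (4) and because $s\ge1$ implies $q<2t$.

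On $\mathcal X_d$, each generator is a function of degree less than $q$ plus its *top part*, a bounded integer combination of proper monomials of the same site. At each site, choose generators whose top parts form a basis for the span of all top parts there. Let $\mathcal G_q$ be the set chosen. A combination of generators with zero top part is annihilated by all $q$-trades, so it lies in $\mathcal W_{q-1}$ on $\mathcal X_d$ by Lemma A1. This proves property 1, and property 2 follows from Step 2.

Let $\mathbf E$ have the chosen top parts as rows. It is block diagonal by sites, and its blocks have full row rank, bounded size and bounded entries. Only finitely many blocks are possible for a given $t$. Hence $\mathbf E\mathbf E'=c\mathbf I$ for some $c=c(t)$ and a block diagonal integer matrix $\mathbf E'$ with bounded entries. Property 3 holds with $\mathbf R=(\mathbf I+\mathbf B)^{-1}\mathbf E'$.

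Suppose $d\ge2t$. A product with more than $h$ factors equal to $z$ or of type 0 vanishes on $\mathcal X_d$. In any other product, replacing $\chi_a(x)$ and $\chi_a(y)$ by the tests of types 1 and 2 gives a proper monomial. All other terms of the top part have more factors of type 0. The top parts of these products therefore have a unitriangular submatrix, and so an integer right inverse.

At a constrained site, take the differences between these products and one fixed product, chosen to be a vanishing one if there is one. An integer right inverse still exists. Thus $c=1$ is possible.

*Step 4: spread.* Fix $T$, the types, $U$ and one term of each swap. This prescribes $n_0+s$ ties and $n_1+s$ non-ties. Summed over the labels, the expected absolute measure is at most $Cv^{|T|+g}$ times $\mu$ conditioned on this pattern. The pattern has probability at least
$$C^{-1}h^{n_0+s}d^{n_1+s}K^{-|T|-2s}.$$
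For given $n_0,n_1,s$, a word fits at most $Ch^{n_0}d^{n_1}K^s$ patterns. If $s\ge1$, then $h\ge1$ and $hd\ge K/2$. The total density with respect to $\mu$ is therefore at most $C(Kv)^{2t}\le Cp^2$. ∎

**Proof of Theorem 2.** The proof of Theorem 1(b) gives $L\mid2N^\circ$.

We next show that $L\mu(P)$ is an integer for $P\in\mathcal G_q$. Let $\mu_0$ be the law of $(x,x)$ for uniform $x$. On a cylinder with a conflict, $\mu_0$ vanishes and $L\mu$ is an integer. A cylinder without conflict has $\mu_0$-probability
$$v^{-|A\cup B|}=\mu(x_A=a,\ y_{B\setminus A}=b_{B\setminus A}).$$
The last event is the disjoint union of that cylinder and cylinders with conflicts. So $L(\mu-\mu_0)$ is integral on all cylinders. Also $L\mu_0(P)$ is an integer by (2) and property 1, which proves the claim.

Take $N=c^{2t}L$ and start with $w=N\delta_\omega$ for any $\omega\in\mathcal X_d$. Suppose that $N\mu-w$ vanishes on $\mathcal W_{q-1}$ and has values in $c^{2t-q+1}\mathbb Z$ on all the sets $\mathcal G_j$, as it does for $q=1$. Let $e$ be its vector of values on $\mathcal G_q$. Adding basic trades with coefficients $\mathbf Re/c$ gives the same statement for $q+1$. The final $w$ is a signed realization by Lemma 1. Thus $c_t=c^{2t}$ works, and $N^\circ\mid L$ when $d\ge2t$. ∎

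For Theorem 3 we must keep the weights nonnegative. Put $m=2(p+1)^2=2\dim\mathcal V$. The following estimate is of the kind proved by Talagrand (1990) and Cohen and Peng (2015).

**Lemma A3.** *Let $\nu$ be a probability measure on a finite set, and let $\mathcal U$ be a linear space of functions satisfying $\max P^2\le m\,\nu(P^2)$. Let $u_i$ be independent random points whose laws sum to at most $n\nu$. For $\varphi(a)=a$ or $\varphi(a)=|a|$,*
$$\mathbb E\sup_{P\in\mathcal U,\ \nu(|P|)\le1}\Big|\sum_i\big(\varphi(P(u_i))-\mathbb E\varphi(P(u_i))\big)\Big|\le C\big(\sqrt{nm\log m}+m\log m\big).$$

*Proof.* The reproducing kernel $k$ of $\mathcal U$ in $L^2(\nu)$ satisfies $|k|\le m$ and $\nu(k(u,\cdot)^2)\le m$. In particular $\max|P|\le m\,\nu(|P|)$.

By symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12), the left side is at most $4\,\mathbb E\sup|\nu(PZ)|$. Here $Z=\sum_i\pm k(u_i,\cdot)$, with independent random signs.

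Take $r=\log m$ with conjugate exponent $r'$. For $\nu(|P|)\le1$ we have $\|P\|_{L^{r'}(\nu)}\le m^{1/r}<3$. Bernstein's inequality gives $(\mathbb E|Z(u)|^r)^{1/r}\le C(\sqrt{rnm}+rm)$ for each $u$. Hölder's inequality finishes the proof. ∎

The lemma applies to $\mu$ and $\mathcal W$, since by transitivity the diagonal of the kernel is constant and equal to the dimension. Fix $n=\lceil C_1m\log m\rceil$ with $C_1=C_1(t)$ large. The bound is then an arbitrarily small fixed fraction of $n$.

We use two further facts.

- **Hahn–Banach.** If $|e(P)|\le A\sum_\tau|\tau(P)|$ on a linear space, then $e=\sum a_\tau\tau$ on that space, with $|a_\tau|\le A$.
- **Beck–Fiala (1981).** For vectors $b_i$ with $\|b_i\|_1\le\Lambda$ and reals $a_i$, there are integers $a_i'$ with $|a_i-a_i'|\le1$ and $\|\sum(a_i-a_i')b_i\|_\infty\le\Lambda$.

**Lemma A4.** *There is a family $\mathcal T$ of integer measures on $\mathcal X_d$ whose corners together satisfy $\sum|P(\omega)|\le\Lambda n\|P\|$ on $\mathcal W$, with the following property. Let $A\ge1$, and let $e$ be a signed measure on $\mathcal X_d$ such that*
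$$e(1)=0,\qquad e(P)\in c^{2t}\mathbb Z\ \text{ on every }\mathcal G_q,\qquad|e(P)|\le An\|P\|\ \text{ on }\mathcal W .$$
*Then $e$ agrees on $\mathcal W$ with an integer combination of $\mathcal T$ whose coefficients have absolute value at most $\Lambda A$.*

*Proof. Choice of $\mathcal T$.* Fix $q$ and put $J=\lceil\log_22K\rceil$. The identity $1-g'g=(1-g)+(1-g')g$ splits a $q$-trade of width $2^r$ into $2^q$ trades of width $2^{r-1}$.

By the equivalence theorem of Kiefer and Wolfowitz (1960), there is a law $\eta_r$ on the trades of width $2^r$ with
$$\max_\tau\tau(P)^2\le\tfrac m2\,\mathbb E_{\eta_r}\tau(P)^2\qquad(P\in\mathcal W_q).$$
Averaging over $\Gamma$ makes $\eta_r$ invariant and preserves this inequality.

Define $\nu_r=\frac12(\lambda_r+\eta_r)$ for $r=J,\dots,0$. Here $\lambda_J$ is the law of Lemma A1. The law $\lambda_{r-1}$ is that of a uniformly chosen piece of a $\nu_r$-trade, averaged over $\Gamma$. Then
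$$\mathbb E_{\nu_r}|\tau(P)|\le2^{q+1}\,\mathbb E_{\nu_{r-1}}|\tau(P)|.$$
Each $\nu_r$ satisfies the hypothesis of Lemma A3 for the functions $\tau\mapsto\tau(P)$. By invariance, each corner of a $\nu_r$-trade has law $\mu$.

Let $\mathcal T_r$ consist of $n$ independent $\nu_r$-trades. Apply Lemma A3 to the trades, and separately to their first corners, second corners, and so on. By Markov's inequality we can fix an outcome with
$$\tfrac n2\,\mathbb E_{\nu_r}|\tau(P)|\le\sum_{\tau\in\mathcal T_r}|\tau(P)|\le2n\,\mathbb E_{\nu_r}|\tau(P)|\qquad(P\in\mathcal W_q)\tag{5}$$
whose corners satisfy $\sum|P(\omega)|\le Cn\|P\|$ on $\mathcal W$. By property 4 and Lemma A3, we can also fix the basic trades with this corner bound. Let $\mathcal T$ be the union of these $O(\log p)$ families over all $q$ and $r$.

*Correction in degree $q$.* Suppose that $e$ vanishes on $\mathcal W_{q-1}$, has values in $c^{2t-q+1}\mathbb Z$ on all the sets $\mathcal G_j$, and satisfies $|e(P)|\le An\|P\|$ on $\mathcal W$. Put $e'=e/c^{2t-q+1}$. Lemma A1 and (5) give
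$$|e'(P)|\le CA\sum_{\tau\in\mathcal T_J}|\tau(P)|\qquad(P\in\mathcal W_q).$$
So on $\mathcal W_q$, $e'$ is a real combination of $\mathcal T_J$ with coefficients at most $CA$ in absolute value. Subtract the integer parts. The remainder is bounded by
$$\sum_{\tau\in\mathcal T_J}|\tau(P)|\le C\sum_{\tau\in\mathcal T_{J-1}}|\tau(P)|,$$
so it is a combination of $\mathcal T_{J-1}$ with bounded coefficients. Continue down to $\mathcal T_0$. The constants do not accumulate, because only fractional parts are passed on.

At $\mathcal T_0$, round by the Beck–Fiala theorem, applied to the vectors $\mathbf R\,(\tau(P))_{P\in\mathcal G_q}$. By properties 2 and 3 these have $\ell^1$ norm at most $\Lambda$. The vector $e''$ of remaining values on $\mathcal G_q$ then satisfies $\|\mathbf Re''\|_\infty\le\Lambda$. It is integral, since only integer measures have been subtracted from $e'$. The basic trades with coefficients $\mathbf Re''/c$ remove it exactly.

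Multiplying back, $e$ agrees on $\mathcal W_q$ with a combination of $\mathcal T$ whose coefficients lie in $c^{2t-q}\mathbb Z$ and have absolute value at most $\Lambda A$. Subtract this combination. By the corner bound, the hypotheses now hold for $q+1$, with $\Lambda A$ in place of $A$. At most $2t$ rounds are needed. ∎

**Proof of Theorem 3.** By Theorem 1(a), every realization is a signed realization, so $N^\circ\mid N$ is necessary. Conversely, let $w$ be a signed realization of size $N$. We build an exact design that is close to $w$ on $\mathcal W$ and contains enough copies of all corners of $\mathcal T$ to absorb the correction of Lemma A4.

*Step 1: a sample.* Let $\mathcal S$ consist of $n$ independent points of law $\mu$. By Lemma A3, with probability above $1/2$,
$$\Big|\sum_{\mathcal S}P-n\mu(P)\Big|\le\tfrac n4\|P\|,\qquad\tfrac{3n}4\|P\|\le\sum_{\mathcal S}|P|\le\tfrac{5n}4\|P\|\qquad(P\in\mathcal W).\tag{6}$$

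Let $\mathcal L$ be the lattice of functionals on $\mathcal W$ generated by the $\delta_\omega$, $\omega\in\mathcal X_d$, and let $m'\le m$ be its rank. For a prime $\ell\mid c$, some $m'$ points form a basis of $\mathcal L/\ell\mathcal L$, and so does each of their translates under $\Gamma$. By averaging over translates, a subspace of dimension $r$ contains a $\mu$-random point with probability at most $r/m'$.

The span of $\mathcal S$ thus has expected codimension at most $m'(1-1/m')^n$, which is small for large $C_1$. We may therefore fix $\mathcal S$ so that (6) holds and $\mathcal S$ spans $\mathcal L/\ell\mathcal L$ for all $\ell\mid c$. It then generates $\mathcal L/c^{2t}\mathcal L$.

*Step 2: normalizing $w$.* Let a star denote interchange of the two alternatives. By Lemma 1,
$$w(P)-N\mu(P)=\tfrac12w(P-P^*)\qquad(P\in\mathcal W).$$
By (6), we can write $\frac12w=\sum_{\mathcal S}\theta_\omega\delta_\omega$ on $\mathcal W$, with real coefficients. Subtract $\sum\lfloor\theta_\omega\rfloor(\delta_\omega-\delta_{\omega^*})$ from $w$. It remains a signed realization, and now
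$$|w(P)-N\mu(P)|\le\sum_{\mathcal S}|P-P^*|\le3n\|P\|.\tag{7}$$

*Step 3: a nonnegative approximation.* Put $A=3+2c^{2t}$, and let the integer $\Lambda_0\le\Lambda$ bound the coefficients in Lemma A4 for this $A$. Let $b$ consist of $\Lambda_0$ copies of every corner of $\mathcal T$. Then $b(|P|)\le\Lambda_1n\|P\|$ on $\mathcal W$, with $\Lambda_1\le\Lambda$. Assume
$$N\ge\max(8\Lambda_1,\,2c^{2t})\,n,$$
which holds under the hypothesis of the theorem. By (6),
$$\Big|N\mu(P)-b(P)-\frac Nn\sum_{\mathcal S}P\Big|\le\frac{3N}8\|P\|\le\frac N{2n}\sum_{\mathcal S}|P|.$$
Hence $N\mu-b=\sum_{\mathcal S}a_\omega\delta_\omega$ on $\mathcal W$, with real $a_\omega\ge N/(2n)\ge c^{2t}$.

By Step 1, choose integers $r_\omega$ with $\sum r_\omega\delta_\omega\equiv w-b$ modulo $c^{2t}\mathcal L$. Round each $a_\omega$ up or down to an integer $a'_\omega\equiv r_\omega\pmod{c^{2t}}$ at distance at most $c^{2t}$. The sum can be preserved, because
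$$\sum a_\omega=N-b(1)\equiv\sum r_\omega\pmod{c^{2t}}.$$
Then $w_0=b+\sum a'_\omega\delta_\omega$ is an exact design of size $N$ with $w_0\ge b$.

*Step 4: exact correction.* The measure $e=w-w_0$ has mass zero and values in $c^{2t}\mathbb Z$ on every $\mathcal G_q$. By (6) and (7), $|e(P)|\le An\|P\|$ on $\mathcal W$. Add to $w_0$ the combination supplied by Lemma A4. The result is integral, is nonnegative because $w_0\ge b$, and agrees with $w$ on $\mathcal W$. It is therefore a realization of size $N$. ∎

**Proof of Lemma 2.** Define the Krawtchouk values $k_q(j)$ by
$$\sum_qk_q(j)u^q=(1+(v-1)u)^j(1-u)^{K-j},$$
and put $\rho_q=k_q(h)/p_q$. In orthonormal contrasts, $\mathbf M(\bar\xi_d)$ is diagonal, with entry $2(1-\rho_q)$ for effects of $q$ attributes. At a pair with $j$ ties, the variance function is $\sum_q(p_q-k_q(j))/(1-\rho_q)$. By the equivalence theorem, it suffices that all $\rho_q<1$ and that $j=h$ minimizes
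$$\Phi(j)=\sum_{q=1}^t\frac{k_q(j)}{1-\rho_q}.$$

(a) Take $h=t-1$ and let $v\to\infty$. Then $\rho_q\to\binom{t-1}q/\binom Kq<1$, and
$$v^{1-t}\Phi(t-1)\to-(K-t+1)+\Big(1-\tbinom K{t-1}^{-1}\Big)^{-1}\le-\tfrac12 .$$
For $j<t-1$ we have $\Phi(j)=O(v^{t-2})$. For $j\ge t$ we have $\Phi(j)\sim\binom jtv^t$. This proves (a).

(b) Constants may now depend on $v$. Suppose first that $t$ is odd, and take $h=0$, so that $\rho_q=(1-v)^{-q}<1$. As a polynomial in $(K,j)$, $k_q(j)$ has leading form $(vj-K)^q/q!$. Hence
$$\Phi(j)-\Phi(0)=\frac{(vj-K)^t+K^t}{t!\,(1-\rho_t)}+O(jK^{t-2}).$$
The numerator is at least $vjK^{t-1}/2$, so $j=0$ is the minimizer for large $K$.

Now let $t\ge4$ be even. Put $\sigma^2=(v-1)K$ and $\zeta=(vj-K)/\sigma$. Define Hermite polynomials by $\sum H_q(\zeta)u^q=\exp(\zeta u-u^2/2)$. Expanding the logarithm of the generating function of the $k_q$ gives, coefficientwise in $\zeta$,
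$$\sigma^{-q}k_q=H_q+\frac{v-2}\sigma\Big(\frac13H_q'''-\frac\zeta2H_q''\Big)+O(\sigma^{-2}).$$
Let $\Phi_0=\sum_{q=1}^tk_q$, which is integer valued, and let $h$ be its smallest minimizer in $\{0,\dots,K\}$.

Let $\zeta_*>0$ be the largest zero of $H_t'=H_{t-1}$. Since $H_t''=\zeta H_t'-tH_t$, the function $tH_t^2+H_t'^2$ increases strictly with $|\zeta|$. So $H_t$ has its global minima exactly at $\pm\zeta_*$, and $H_t''>0$ there.

At these two points, the coefficient of $\sigma^{-1}$ in $\sigma^{-t}\Phi_0$ is $-(v-2)\zeta H_t''/6$, which is smaller at $+\zeta_*$. Restricting $j$ to integers changes each minimum by $O(\sigma^{-2})$. Thus the value of $\zeta$ at $h$ tends to $\zeta_*$. Outside any fixed neighbourhood of $\zeta_*$, the difference $\Phi_0(j)-\Phi_0(h)$ is at least a positive constant times $\sigma^{t-1}(1+|\zeta|)^t$.

Since $p_q\sim\sigma^{2q}/q!$, all $\rho_q$ tend to zero, and $\Phi-\Phi_0$ converges coefficientwise to
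$$\Psi(\zeta)=\sum_{q=1}^tq!\,H_q(\zeta_*)H_q(\zeta).$$
This is negligible outside the neighbourhood. Moreover
$$\Psi'(\zeta_*)=\sum_{q=1}^{t-2}q!\,H_q(\zeta_*)H_{q-1}(\zeta_*)>0$$
by interlacing of zeros. So in a small neighbourhood $\Phi-\Phi_0$ is increasing, which settles $j>h$. For $j<h$ in that neighbourhood, convexity and integrality give $\Phi_0(j)-\Phi_0(h)\ge h-j$, while $\Phi-\Phi_0$ changes by only $O((h-j)/\sigma)$. Hence $h$ minimizes $\Phi$. ∎

**Proof of Corollaries 1 and 2.** Put $u=\min(K,2t-1)$ and $i=\min(d,t)$. By (2), $L$ divides $(K)_tv^u(v-1)^i$. The conditions on $\pi_{11}$ and $\pi_{ii}$, with the coprimality of $v$ and $v-1$, show that $v^u(v-1)^i$ divides $(d)_iL$. Theorem 2 therefore gives
$$\tfrac12K^{-t}v^u(v-1)^i\le N^\circ\le c_tK^tv^u(v-1)^i.\tag{8}$$

For Corollary 1, Lemma 2(a) shows that $d=K-t+1$ is optimal, and then $u+i=\min(K+d,3t-1)$. If $K+d\le2t$, apply Theorem 1(c). Otherwise $u+i\ge2t+1$, while $p^2\asymp v^{2t}$. So for large $v$ every positive multiple of $N^\circ$ exceeds the threshold of Theorem 3. If $K\ge3t-1$, then $d\ge2t$, and Theorem 2 gives the last claim.

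For Corollary 2, take the depth from Lemma 2(b). For fixed $v$, (8) gives $N^\circ=O(p)$. Apply Theorem 3 to the first multiple of $N^\circ$ above its threshold. ∎
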